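# A short proof of the Li–Li formula for the contingent derivative of an implicit multifunction

Claude

*Autonomous unpublished manuscript*

**Abstract.** S. J. Li and M. H. Li expressed the contingent derivative of an implicit multifunction through the derivatives of its feasible set map and its value map. They assumed that the single-valued part is Hadamard directionally differentiable and satisfies a uniform lower Lipschitz bound on the feasible sets, and that the feasible set map is semi-differentiable. Under the same assumptions, we derive their formula from one equivalence between two limits, using only the definitions. The same equivalence gives the formula for adjacent and lower derivatives. We apply the results to parametric vector optimization problems satisfying these assumptions.

*2020 Mathematics Subject Classification.* 49J53, 49K40, 90C29, 90C31.

*Key words and phrases.* Implicit multifunction, contingent derivative, semi-differentiability, sensitivity analysis.

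## 1. Introduction

Sensitivity analysis asks how fast the solutions of a problem move when its data are perturbed. When solutions are not unique, the answer is usually given by a graphical derivative of the solution map (see [2, 5, 13]). Many solution maps come from the generalized equations of Robinson [12] and have the form

$$S(u)=\{x\in X(u)\mid 0\in f(x,u)+Q(x,u)\},\tag{1}$$

where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$ is a map, and $X:\mathbb R^m\rightrightarrows\mathbb R^n$ and $Q:\mathbb R^n\times\mathbb R^m\rightrightarrows\mathbb R^p$ are multifunctions.

King and Rockafellar [8] and Dontchev [6] studied the differentiability of solutions to generalized equations, and Levy [9] gave an outer estimate for the contingent derivative of (1). Li and Li [10] obtained an equality by replacing $Q$ with the value map

$$Y(u)=\bigcup_{x\in X(u)}\big(\{-f(x,u)\}\cap Q(x,u)\big)=\{-f(x,u)\mid x\in S(u)\}.\tag{2}$$

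Their main result [10, Theorem 3.1] computes $DS$ from $DX$, $DY$ and $f'$. It requires that $f$ be Hadamard directionally differentiable, that $X$ be semi-differentiable, and that $f(\cdot,u)$ satisfy a uniform lower Lipschitz bound on $X(u)$. Related calculus has since been developed under metric subregularity by Durea and Strugariu [7], for Studniarski derivatives by Anh and Khanh [1], for image sets by Benko [4], and for split feasibility problems by Uderzo [14].

The only earlier proof of the Li–Li theorem known to us is the original one. It treats the two inclusions separately. In each, it expands $f$ to first order along a moving direction and passes to the limit through the continuity of $f'$, which is quoted from [5, Proposition 2.46]. For the harder inclusion it also rewrites a solution by means of an auxiliary sequence in the unit ball.

In this paper we remove these steps. By (2), the derivatives of $S$ and $Y$ are computed along the *same* sequences of solutions: $DS$ records the limits of their difference quotients, and $DY$ records the limits of the difference quotients of their values. We show that one of these limits determines the other, which gives both inclusions at once.

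The gain is one of economy, and the original proof was not long. We keep its central idea, which is to compare a solution with a feasible point supplied by semi-differentiability. Estimating difference quotients directly is also a standard device; see the proof of [7, Theorem 3.1]. Our contribution is the reduction of the whole theorem to one equivalence, whose proof needs no expansion and no outside result.

Section 2 contains the definitions. Section 3 gives the proof, an example concerning the hypotheses, and the extension to other derivatives. Section 4 treats parametric vector optimization problems.

## 2. Mathematical preliminaries

Let $F$ be a multifunction between Euclidean spaces and let $b\in F(a)$. Relations involving an index $k$ are required to hold for all large $k$.

**Definition 1** ([2, 11]). Consider the relation
$$b+t_kv_k\in F(a+t_ku_k).$$

- The *contingent derivative* $DF(a,b)(u)$ is the set of $v$ such that the relation holds for some $t_k\downarrow0$, $u_k\to u$ and $v_k\to v$.
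- The *adjacent derivative* $D^\flat F(a,b)(u)$ is the set of $v$ such that, for every $t_k\downarrow0$, it holds for some $u_k\to u$ and $v_k\to v$.
- The *lower derivative* $D_lF(a,b)(u)$ is the set of $v$ such that, for every $t_k\downarrow0$ and every $u_k\to u$, it holds for some $v_k\to v$.

**Definition 2** ([11, 13]). We call $F$ *proto-differentiable* at $(a,b)$ if $D^\flat F(a,b)=DF(a,b)$, and *semi-differentiable* at $(a,b)$ if $D_lF(a,b)=DF(a,b)$.

**Definition 3** ([5]). The map $f$ is *Hadamard directionally differentiable* at $(\hat x,\hat u)$ if for each $(x,u)$ there is a vector $f'(\hat x,\hat u)(x,u)$ such that
$$\frac{f(\hat x+t_kx_k,\hat u+t_ku_k)-f(\hat x,\hat u)}{t_k}\to f'(\hat x,\hat u)(x,u)$$
whenever $t_k\downarrow0$, $x_k\to x$ and $u_k\to u$.

## 3. Sensitivity analysis of implicit multifunctions

We first prove the theorem of Li and Li. It is stated in [10] for $u\in\operatorname{dom}DS(\hat u,\hat x)$, but neither their argument nor ours needs this restriction.

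**Theorem 3.1.** *Let $S$ and $Y$ be given by (1) and (2), let $\hat x\in S(\hat u)$, and put $\hat y=f(\hat x,\hat u)$. Assume that $f$ is Hadamard directionally differentiable at $(\hat x,\hat u)$, that $X$ is semi-differentiable at $(\hat u,\hat x)$, and that for some $L>0$ and some neighborhood $N$ of $\hat u$,*

$$\|f(\xi_1,w)-f(\xi_2,w)\|\ge L\|\xi_1-\xi_2\|\qquad\text{for all }w\in N,\ \xi_1,\xi_2\in X(w).\tag{3}$$

*Then, for every $u\in\mathbb R^m$,*

$$DS(\hat u,\hat x)(u)=\{x\in DX(\hat u,\hat x)(u)\mid 0\in f'(\hat x,\hat u)(x,u)+DY(\hat u,-\hat y)(u)\}.\tag{4}$$

*Proof.* Both sides lie in $DX(\hat u,\hat x)(u)$, so fix $x$ in this set and put $v=f'(\hat x,\hat u)(x,u)$. Consider sequences $t_k\downarrow0$, $u_k\to u$ and $x_k$ with $\hat x+t_kx_k\in S(\hat u+t_ku_k)$, and write
$$q_k(z)=\frac{f(\hat x+t_kz,\hat u+t_ku_k)-\hat y}{t_k}.$$
By Definition 1, $x\in DS(\hat u,\hat x)(u)$ means that $x_k\to x$ for some such sequences. By (2), $-v\in DY(\hat u,-\hat y)(u)$ means that $q_k(x_k)\to v$ for some such sequences. It therefore suffices to show that

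$$x_k\to x\iff q_k(x_k)\to v.\tag{5}$$

The forward implication is Definition 3. Conversely, let $q_k(x_k)\to v$. Semi-differentiability gives $z_k\to x$ with $\hat x+t_kz_k\in X(\hat u+t_ku_k)$, and $q_k(z_k)\to v$ by Definition 3. Dividing (3) by $t_k$, we get
$$L\|x_k-z_k\|\le\|q_k(x_k)-q_k(z_k)\|\to0,$$
so $x_k\to x$. □

*Remark 3.1.* The proof is valid in arbitrary normed spaces. To decide whether a given $x\in DX(\hat u,\hat x)(u)$ belongs to $DS(\hat u,\hat x)(u)$, it uses the derivative of $f$ only in the direction $(x,u)$. The expansion in [10] evaluates $f'$ in neighboring directions as well.

For instance, let $f(x,u)=x+u\sin(1/u)$ for $u\ne0$ and $f(x,0)=x$. This map satisfies (3) with $L=1$. At the origin it has a Hadamard derivative in each direction $(x,0)$ and in no other direction, so that expansion is unavailable. The proof above still gives (4) at $\hat x=\hat u=0$ for $u=0$, provided that $0\in S(0)$ and $X$ is semi-differentiable at $(0,0)$.

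The converse implication in (5) uses (3) once and semi-differentiability once. The following example shows that neither can be dropped, even when $X$ is proto-differentiable.

**Example 3.1.** Let $n=m=p=1$, $\hat x=\hat u=0$ and $f\equiv0$. Let $Q(x,u)=\{0\}$ if $x=u$, and $Q(x,u)=\emptyset$ otherwise.

(i) Take $X\equiv\mathbb R$, which is semi-differentiable. Then (3) fails, $S(u)=\{u\}$ and $Y\equiv\{0\}$. At $u=1$, the left side of (4) is $\{1\}$ and the right side is $\mathbb R$.

(ii) Take $X(u)=\{u\}$ for rational $u$ and $X(u)=\{-u\}$ for irrational $u$. Then (3) holds because $X$ is single-valued. The graph of $X$ is dense in the closed cone $\{(u,x)\mid |x|=|u|\}$, so $X$ is proto-differentiable at $(0,0)$ with $DX(0,0)(u)=\{u,-u\}$. We have $S(u)=\{u\}$ and $Y(u)=\{0\}$ for rational $u$, and both sets are empty for irrational $u$. At $u=1$, the left side of (4) is $\{1\}$ and the right side is $\{1,-1\}$.

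Since (5) holds for each choice of $(t_k,u_k)$, it does not matter how these sequences are quantified.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, for $\Delta\in\{D^\flat,D_l\}$ and every $u\in\mathbb R^m$,*

$$\Delta S(\hat u,\hat x)(u)=\{x\in DX(\hat u,\hat x)(u)\mid 0\in f'(\hat x,\hat u)(x,u)+\Delta Y(\hat u,-\hat y)(u)\}.\tag{6}$$

*In particular, if $Y$ is proto-differentiable (respectively, semi-differentiable) at $(\hat u,-\hat y)$, then so is $S$ at $(\hat u,\hat x)$.*

*Proof.* Both sides of (6) lie in $DX(\hat u,\hat x)(u)$. Fix $x$ in this set, and let $v$ be as above. For given $t_k\downarrow0$ and $u_k\to u$, relations (2) and (5) show that the following are equivalent:

- there are $x_k\to x$ with $\hat x+t_kx_k\in S(\hat u+t_ku_k)$;
- there are $v_k\to v$ with $-\hat y-t_kv_k\in Y(\hat u+t_ku_k)$.

Applying the quantifiers of Definition 1 to $t_k$ and $u_k$ gives (6). The last assertion follows by comparing (6) with (4). □

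*Remark 3.2.* In [10, Proposition 3.4], condition (3) is weakened to the error bound
$$L\,d(\xi,S(w))\le d(-f(\xi,w),Y(w))$$
for $w$ near $\hat u$ and $\xi\in X(w)$ near $\hat x$. Only the last step of our proof changes. Apply the bound at $w=\hat u+t_ku_k$ and $\xi=\hat x+t_kz_k$, noting that $-f(\hat x+t_kx_k,w)\in Y(w)$. This gives $x_k'$ with $\hat x+t_kx_k'\in S(\hat u+t_ku_k)$ and
$$L\|x_k'-z_k\|\le\|q_k(x_k)-q_k(z_k)\|+1/k\to0.$$
Hence $x_k'\to x$, and (4) still holds.

## 4. Applications to parametric vector optimization problems

Let $K\subset\mathbb R^p$ be a pointed closed convex cone with nonempty interior, and consider the problem
$$\min\nolimits_K f(x,u)\quad\text{subject to }x\in X(u).$$
Put $F(u)=\{f(x,u)\mid x\in X(u)\}$. The efficient and weakly efficient values are
$$E(u)=\{y\in F(u)\mid (F(u)-y)\cap(-K)=\{0\}\},$$
$$W(u)=\{y\in F(u)\mid (F(u)-y)\cap(-\operatorname{int}K)=\emptyset\}.$$
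For $V\in\{E,W\}$, the corresponding solution map is
$$S_V(u)=\{x\in X(u)\mid f(x,u)\in V(u)\}.$$

**Proposition 4.1.** *Let $V\in\{E,W\}$, $\hat x\in S_V(\hat u)$ and $\hat y=f(\hat x,\hat u)$. Assume that $f$ is Hadamard directionally differentiable at $(\hat x,\hat u)$, that $X$ is semi-differentiable at $(\hat u,\hat x)$, and that (3) holds. Then, for $\Delta\in\{D,D^\flat,D_l\}$ and every $u\in\mathbb R^m$,*
$$\Delta S_V(\hat u,\hat x)(u)=\{x\in DX(\hat u,\hat x)(u)\mid f'(\hat x,\hat u)(x,u)\in\Delta V(\hat u,\hat y)(u)\}.$$

*Proof.* Take $Q(x,u)=-V(u)$ in (1). Then $S=S_V$, and $Y=-V$ because $V(u)\subset F(u)$. Hence $\Delta Y(\hat u,-\hat y)(u)=-\Delta V(\hat u,\hat y)(u)$. Now apply Theorem 3.1 and Corollary 3.2. □

*Remark 4.1.* The case $\Delta=D$ is due to Li and Li [10, Proposition 4.1 and Remark 4.1]. For second-order sensitivity of efficient solution maps, see Bao and Cao [3].
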